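# Tight Hinge-Loss Regret of OLEF-KL under Evolving Feature Data Streams: A Magnitude Threshold

Claude

*Autonomous unpublished manuscript*

This paper determines how far the regret guarantees of OLEF-KL [1] can be improved. When features change, that algorithm projects its support vectors onto the new feature set and rescales them by a Jaccard index $J$. We give matching upper and lower bounds on its worst-case regret. They assume the hinge loss, product kernels on features in $[0,1]$, comparators of norm at most one, and no truncation. The learning rate $\eta$ and decay factor $\rho$ are constant in time but may be tuned to the horizon $T$.

For one evolution in which some features vanish and at least one survives, there is a sharp threshold at $J^2\mu=1$. Here $\mu$ is the *magnitude* of the vanished feature space, an invariant from metric geometry. Table 1 lists the best attainable rates. We also give a counterexample to the $\mathcal O(\sqrt T)$ claim in Proposition 2 of [1], and separable streams on which the undecayed Gaussian algorithm makes exponentially many mistakes in the number of evolutions. The lower bounds concern this algorithm rather than all learners, and the boundary case $J^2\mu=1$ is not settled.

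TABLE 1: Order of the worst-case regret when evolution may occur at any time.

| Setting | Best $\eta$, with $\rho=1$ | Best $\eta$ and $\rho$ |
|---|---|---|
| One evolution, $J^2\mu<1$ | $\sqrt T$ | $\sqrt T$ |
| One evolution, $1<J^2\mu<\infty$ | $T$ | $T^{2/3}$ |
| One evolution, Gaussian kernel, fixed feature sets, $m$ features vanish | $T$ | $T^{2/3}(\ln T/\ln\ln T)^{m/6}$ |
| At most $N\le T$ evolutions, Gaussian kernel, unrestricted dimension | $T$ | $N^{1/4}T^{3/4}$ |

**CONTENTS**

1. Symbols and Description
2. Theoretical Tools
3. Regret under Two-Period Evolution
4. Regret under General Evolution
5. Mistakes on Separable Streams
6. Comparison with Earlier Work

## 1. SYMBOLS AND DESCRIPTION

| Symbols | Description | Symbols | Description |
|---|---|---|---|
| $T\ge2$ | Number of rounds | $N\ge1$ | Bound on the number of evolutions |
| $T_N\in\{1,\dots,T\}$ | Bound on the rounds preceding any evolution | $\mathbf d_t$ | Feature set in round $t$ |
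| $\eta\in(0,1]$ | Learning rate | $\rho=1-\delta\in[\frac12,1]$ | Decay factor |
| $n$ | $\min\{T,1/\delta\}$ | $\nu$ | $\min\{T_N,1/\delta\}$ |
| $b$ | $\eta\nu$ | $\mathcal B$ | Baseline regret $\eta T+\frac{T}{1+\eta n}$ |
| $J_{\tau,t}$ | $\lvert\mathbf d_\tau\cap\mathbf d_t\rvert/\lvert\mathbf d_\tau\cup\mathbf d_t\rvert$ | $\ell(b)$ | $\ln(16+b)/\ln\ln(16+b)$ |

Let $k$ be a continuous, strictly positive definite kernel on $[0,1]$ with $k(a,a)=1$. On each feature set we use $\mathcal K(x,x')=\prod_i k(x_i,x_i')$ and write $\mathcal K_x=\mathcal K(x,\cdot)$. The Gaussian case is $k(a,a')=e^{-(a-a')^2/\sigma}$.

An *expansion* is a finite sum $f=\sum_i\alpha_i\mathcal K_{x_i}$ with distinct centres $x_i$. Its Hilbert norm is $\|f\|$, and $\|f\|_1=\sum_i|\alpha_i|$. The reproducing property gives

$$|f(x)|\le\|f\|\le\|f\|_1,\qquad \|f\|^2\le\|f\|_1\max_i|f(x_i)|. \tag{1}$$

For labels $y_t=\pm1$ and loss $\mathcal L(z)=\max\{0,1-z\}$, the model of [1, Eqs. (S8), (S18)] is

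$$f_t=\sum_{\tau<t}\eta\rho^{t-1-\tau}a_\tau y_\tau J_{\tau,t}\,\mathcal K_{\Pi_t x_\tau},\qquad a_\tau=\mathbf 1[y_\tau f_\tau(x_\tau)<1]. \tag{2}$$

We take the dimension adjustment $\Pi_t$ to delete vanished coordinates and fill new ones with zero. As in the proofs of [1], small coefficients are not truncated. A *period* is a maximal run of rounds with one feature set. Within a period,

$$f_{t+1}=\rho f_t+\eta a_ty_t\mathcal K_{x_t}. \tag{3}$$

At an evolution, $f^-$ denotes the right side of Eq. (3), and $f^+$ denotes the adjusted model.

The regret is $\sum_t\mathcal L(y_tf_t(x_t))-\inf\sum_t\mathcal L(y_tg_t(x_t))$, where $\|g_t\|\le1$ and $g_t$ is constant within each period. Our regret lower bounds need only a single comparator, either $0$ or one kernel function. The algorithm is deterministic, so every stream described adaptively below is a fixed sequence.

The *opposing label* is $y_t=-\operatorname{sgn}f_t(x_t)$, with $\operatorname{sgn}0=1$. It forces an update and adds $|f_t(x_t)|$ to the regret against $0$. Hence any stream can be extended to length $T$ without reducing that regret.

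We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors. Since $T_Nn\le T\nu$, we have

$$\nu\le T_N\le(1+b)\mathcal B. \tag{4}$$

## 2. THEORETICAL TOOLS

This section establishes four lemmas. The first two identify the regret without evolution and isolate the cost of each adjustment. The other two show how a stream can build up a prescribed model and later turn its squared norm into regret.

### A. The Baseline

**Lemma 1:** Some stream without evolution has regret at least $\mathcal B/15$.

*Proof:* Repeat one point $x$, so that $f_t=c_t\mathcal K_x$. We use three labelings.

*Case 1: opposing labels.* Eq. (3) gives $|c_t|+|c_{t+1}|\ge\eta$, so the regret against $0$ is at least $\eta\lfloor T/2\rfloor\ge\eta T/3$. This proves the lemma if $\eta>1/4$. Assume from now on that $\eta\le1/4$.

*Case 2: $y_t=1$ always.* The comparator $\mathcal K_x$ has no loss, while $c_t\le\eta(t-1)$. The regret is at least $\frac14\min\{T,1/\eta\}$.

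*Case 3: $y_t=1$ exactly when $c_t\le1/2$.* Every round is an update, and $c_t\ge0$ because $\rho/2\ge\eta$. The regret against $\mathcal K_x$ equals

$$\sum_t y_t(1-c_t)=\sum_t|c_t-\tfrac12|+\tfrac12\sum_ty_t. \tag{5}$$

Moreover, $\eta\sum_ty_t=c_{T+1}+\delta\sum_tc_t$. Thus Eq. (5) is at least $\sum_t\big(|c_t-\frac12|+\frac{\delta c_t}{2\eta}\big)\ge\frac T8\min\{1,\delta/\eta\}$.

Finally, $T/(1+\eta n)\le\min\{T,\max\{1,\delta T\}/\eta\}$, so one of the three streams suffices. ∎

**Lemma 2:** If $\eta n<1$, the regret is at most $2T\le4\mathcal B$. If $\eta n\ge1$, then $1/\eta\le2\mathcal B$, and the regret is at most

$$2\mathcal B+\frac1{2\eta}\sum_{\text{evolutions}}\Delta,\qquad \Delta=(\|f^+\|+1)^2-\|f^-\|^2+2\|f^-\|\le2\|f^+\|^2+3. \tag{6}$$

At every evolution $\|f^\pm\|_1\le b$. At the first evolution, $\|f^-\|^2\le3b$.

*Proof:* Eq. (2) gives $\|f_t\|_1\le\eta n$ and $\|f^\pm\|_1\le b$. The former proves the first claim.

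Eq. (3) is a subgradient step on $\mathcal L(y_tf(x_t))+\frac{\delta}{2\eta}\|f\|^2$, and the subgradient has norm at most $1+\delta n\le2$. By convexity, for $\|g\|\le1$,

$$\mathcal L(y_tf_t(x_t))-\mathcal L(y_tg(x_t))\le\frac{\|f_t-g\|^2-\|f_{t+1}-g\|^2}{2\eta}+2\eta+\frac\delta{2\eta}, \tag{7}$$

with $f^-$ in place of $f_{t+1}$ at the end of a period. When $\eta n\ge1$, we have $\max\{1,\delta T\}/\eta\le2T/(1+\eta n)$. Summing Eq. (7) over each period therefore yields Eq. (6).

In the first period, $\|f_{t+1}\|^2\le\rho\|f_t\|^2+3\eta$, which proves the last claim. ∎

### B. Steering the Model

The hinge loss lets the model grow only through points where its score is small. The next lemma shows that, on a connected domain, this restriction hardly limits the direction of growth. It also bounds the regret given up by almost $\|F\|^2/(2\eta)$, and that constant is what makes the threshold sharp.

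**Lemma 3:** Let $0<\varepsilon\le1/4$, $C_\varepsilon=e^{1/\varepsilon^2}$ and $\eta\le\varepsilon^2/C_\varepsilon$. Let $X$ be a compact connected set of inputs. Let $F\ne0$ be an expansion with centres in $X$ that vanishes somewhere on $X$ and satisfies $\|F\|_1\le E:=\|F\|^2$. Suppose the integer $q$ satisfies $\rho^{2q}\ge1-\varepsilon$ and $\eta q\ge2C_\varepsilon E$.

Then some stream of at most $q$ examples from $X$ takes the model from $0$ to a model $f$ with $\|f-F\|\le\varepsilon\|F\|$. Its regret against $0$ is at least

$$-\frac{(1+\varepsilon)^2}{1-\varepsilon}\cdot\frac E{2\eta}. \tag{8}$$

*Proof:* We take $F$ apart using only points of small score, and then present the pieces in reverse order. Supremum norms are over $X$.

*Step 1: taking $F$ apart.* Put $h_i=\eta\rho^{i-1}$, $A_i=E+h_1+\dots+h_i$ and $r_0=F$. Stop at the first index $p$ for which

$$\|r_p\|_\infty\le\tfrac14\quad\text{and}\quad\|r_p\|^2\le\varepsilon^2E. \tag{9}$$

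If we have not stopped at $i-1$, let $\theta_i=\min\{\frac14,\|r_{i-1}\|_\infty\}$. Choose $z_i\in X$ and a sign $s_i$ with $s_ir_{i-1}(z_i)=\theta_i$, and put $r_i=r_{i-1}-h_is_i\mathcal K_{z_i}$.

We show by induction that these choices exist and that

$$\min_X|r_i|\le\tfrac14,\qquad\|r_i\|^2\le E-\varepsilon^2E\ln(A_i/E). \tag{10}$$

Both inequalities hold for $i=0$, and the second always implies $A_i\le C_\varepsilon E$. Assume they hold for $i-1$. Then $\theta_i$ lies between the minimum and maximum of $|r_{i-1}|$, so connectedness provides $z_i$. Furthermore,

$$\theta_i\ge\varepsilon^2E/A_{i-1}\ge\varepsilon^2/C_\varepsilon\ge h_i.$$

The first inequality is immediate if $\theta_i=1/4$. Otherwise, the failure of Eq. (9), together with Eq. (1), gives $\varepsilon^2E<\|r_{i-1}\|^2\le\theta_iA_{i-1}$.

Consequently $|r_i(z_i)|=\theta_i-h_i\le1/4$, and

$$\|r_{i-1}\|^2-\|r_i\|^2=2h_i\theta_i-h_i^2\ge h_i\theta_i\ge\varepsilon^2E\ln(A_i/A_{i-1}).$$

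This proves Eq. (10). Since $A_q\ge E+\eta q/2>C_\varepsilon E$, the process stops with $1\le p<q$.

*Step 2: reverse presentation.* Present $(z_p,s_p),\dots,(z_1,s_1)$, and put $G_i=r_i-r_p$. We claim that the model facing $z_i$ is $\rho^{-i}G_i$.

This is true for $i=p$. If it holds for $i$, the score at $z_i$ has absolute value at most $\rho^{-q}(\frac14+\frac14)<1$. An update therefore occurs, and it produces

$$\rho^{1-i}(G_i+h_is_i\mathcal K_{z_i})=\rho^{1-i}G_{i-1}.$$

The final model is $G_0=F-r_p$, which has the required accuracy.

*Step 3: the regret.* Let $\omega_i=\rho^{1-2i}/(2\eta)$. Expanding $\|G_{i-1}\|^2$ shows that the round at $z_i$ contributes

$$-\rho^{-i}s_iG_i(z_i)\ge-\omega_i\big(\|G_{i-1}\|^2-\|G_i\|^2\big).$$

The weights $\omega_i$ are nondecreasing and $G_p=0$. Summation by parts bounds the total from below by $-\omega_p\max_i\|G_i\|^2$. Eqs. (9) and (10) give $\|G_i\|\le(1+\varepsilon)\sqrt E$, and Eq. (8) follows. ∎

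### C. Turning Norm into Regret

**Lemma 4:** Let $Z$ be a finite set of inputs whose Gram matrix has least eigenvalue $\lambda$, and put $\gamma=\sqrt{\lambda/|Z|}$. Suppose the orthogonal projection of the current model onto $\operatorname{span}\{\mathcal K_z:z\in Z\}$ has norm at least $P>0$. Let $0<\varepsilon\le1/4$, $\rho^{2q}\ge1-\varepsilon$ and $2\eta q\gamma\varepsilon\ge P$. Then some $q$ further rounds have regret against $0$ at least $(1-2\varepsilon)P^2/(2\eta)$.

*Proof:* In each round, present a point of $Z$ maximizing $|f_t|$, with the opposing label. Let $\pi_t$ be the norm of the projection and $D$ the regret of these rounds. Since $\pi_t^2\le\lambda^{-1}\sum_{z\in Z}f_t(z)^2$, we have $|f_t(x_t)|\ge\gamma\pi_t$. Also,

$$\pi_{t+1}^2=\rho^2\pi_t^2-2\rho\eta|f_t(x_t)|+\eta^2,$$

so $\pi_t^2\ge(1-\varepsilon)P^2-2\eta D$ throughout. If the conclusion failed, we would have $\pi_t\ge\varepsilon P$ in every round. Then $D\ge q\gamma\varepsilon P\ge P^2/(2\eta)$, a contradiction. ∎

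## 3. REGRET UNDER TWO-PERIOD EVOLUTION

Fix an old and a new feature set, with Jaccard index $J$. Assume that at least one feature survives and that $m\ge1$ features vanish. Any number may appear. Write an old input as $(u,v)\in U\times V$, where $U$ is the cube of surviving features and $V=[0,1]^m$.

For a finite nonempty $W\subset V$ with Gram matrix $\mathbf K_W$, let $w_W$ be the expansion on $W$ with coefficients $\mathbf K_W^{-1}\mathbf 1$. It equals $1$ on $W$. The magnitudes [5], [6] of $W$ and $V$ are

$$\mu_W=\mathbf 1^\top\mathbf K_W^{-1}\mathbf 1=\|w_W\|^2\ge1,\qquad\mu=\sup_W\mu_W. \tag{11}$$

Let $R_T$ be the supremum of the regret over streams that start with the old features and either keep them or switch once to the new ones, after at most $T_N$ rounds.

**Proposition 1:** The following hold with constants that depend only on $k$ and the two feature sets.

1. If $J^2\mu<1$, then $R_T\asymp\mathcal B$.
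2. If $J^2\mu>1$, then $R_T\gtrsim\mathcal B+\nu$. If also $\mu<\infty$, then $R_T\asymp\mathcal B+\nu$.
3. For the Gaussian kernel, $\mu=\infty$, and there is $\eta_0>0$ such that, for all $\eta\le\eta_0$,

$$R_T\asymp\mathcal B+\nu\,\ell(b)^{m/2}. \tag{12}$$

*Proof (Proof of Proposition 1):* Lemma 1 gives $R_T\gtrsim\mathcal B$. By Lemma 2, we may assume $\eta n\ge1$ when proving upper bounds. We first derive one estimate in each direction, and then treat the three cases.

*Upper estimate.* Zero-filling preserves inner products. So if $f^-=\sum_i\alpha_i\mathcal K_{(u_i,v_i)}$, we may identify $f^+$ with $J\sum_i\alpha_i\mathcal K_{u_i}$. Take a unit vector $\psi$ in the Hilbert space on $U$, and any $w$ in the Hilbert space on $V$. Then

$$\langle f^+,\psi\rangle=J\langle f^-,\psi\otimes w\rangle+J\sum_i\alpha_i\psi(u_i)\big(1-w(v_i)\big). \tag{13}$$

It follows that

$$\|f^+\|\le J\|w\|\,\|f^-\|+b\max_i|1-w(v_i)|. \tag{14}$$

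Taking $w=w_W$ with $W=\{v_i\}$ gives $\|f^+\|\le J\sqrt\mu\,\|f^-\|$.

*Lower estimate.* We claim that for each $\xi>0$ there are $\eta_0,c,C>0$, independent of $W$, such that

$$J^2\mu_W\ge1+\xi,\quad\eta\le\eta_0,\quad b\ge C\|w_W\|_1^2\quad\Longrightarrow\quad R_T\ge c\,\mu_W\nu. \tag{15}$$

Choose $0<\varepsilon\le1/4$ so small that

$$\kappa:=(1-2\varepsilon)(1-\varepsilon)^2-\frac{(1+\varepsilon)^2}{(1-\varepsilon)(1+\xi)}>0,$$

and put $\eta_0=\varepsilon^2/C_\varepsilon$. Fix distinct $u,u'\in U$. Let $Z$ consist of their zero-filled images in the new feature space, and let $\gamma$ be as in Lemma 4.

The unit vector $\phi=(\mathcal K_u-\mathcal K_{u'})/\|\mathcal K_u-\mathcal K_{u'}\|$ changes sign on $U$, so it has a zero $u_0$. Define

$$X=(U\times W)\cup(\{u_0\}\times V).$$

This set is compact and connected. At each of its points, either $w_W=1$ or $\phi=0$. Hence, for $\psi=\phi$ and $w=w_W$, the last sum in Eq. (13) vanishes whenever all centres lie in $X$.

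Now set

$$q=\lfloor\varepsilon\nu/2\rfloor,\qquad E=\eta q\min\Big\{\frac1{2C_\varepsilon},\,2\gamma\varepsilon\Big\},\qquad F=\sqrt{E/\mu_W}\;\phi\otimes w_W.$$

We have $\rho^{2q}\ge1-2q\delta\ge1-\varepsilon$. Since $\nu\ge b\ge C\|w_W\|_1^2\ge C$, a sufficiently large $C$ ensures that

$$q\ge\varepsilon\nu/4,\qquad E\ge\|\phi\|_1^2\|w_W\|_1^2\ge\mu_W.$$

Thus $\|F\|_1\le E=\|F\|^2$, and $F$ has a zero in $X$. Present the stream of Lemma 3 and then switch features. By Eq. (13),

$$\langle f^+,\phi\rangle=J\sqrt{\mu_W/E}\,\langle f^-,F\rangle\ge(1-\varepsilon)J\sqrt{\mu_WE}=:P.$$

Here $P\le E\le2\eta q\gamma\varepsilon$, so Lemma 4 applies. The two phases use at most $2q\le T_N$ rounds. Their total regret against $0$ is at least

$$\frac E{2\eta}\left[(1-2\varepsilon)(1-\varepsilon)^2J^2\mu_W-\frac{(1+\varepsilon)^2}{1-\varepsilon}\right]\ge\kappa J^2\mu_W\frac E{2\eta}.$$

Since $E/\eta\gtrsim\nu$, completing the stream with opposing labels proves Eq. (15).

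*Case 1: $\Lambda:=J\sqrt\mu<1$.* With $s=\|f^-\|$, we have

$$\Delta\le(\Lambda s+1)^2-s^2+2s\le\frac2{1-\Lambda}.$$

Lemma 2 gives $R_T\lesssim\mathcal B$.

*Case 2: $J^2\mu>1$.* Fix $W$ with $J^2\mu_W>1$. Eq. (15) gives $R_T\gtrsim\nu$ unless $\eta>\eta_0$ or $b$ is below a fixed constant. In the first exception, $\nu\le T\le\mathcal B/\eta_0$. In the second, $\nu\lesssim\mathcal B$ by Eq. (4). The lower bound therefore always holds.

If $\mu<\infty$, then $\|f^+\|^2\le3J^2\mu b$, and Lemma 2 gives the upper bound.

*Case 3: Gaussian kernel.* Put $\Sigma_Q=\sum_{l<Q}\binom{2l}l4^{-l}$. The $l$-th summand lies between $\frac1{2\sqrt{l+1}}$ and $\frac1{\sqrt{l+1}}$, so $\frac12\sqrt Q\le\Sigma_Q\le2\sqrt Q$.

For the upper bound, the functions $e_j(a)=\sqrt{(2/\sigma)^j/j!}\;a^je^{-a^2/\sigma}$ form an orthonormal basis of the one-dimensional Gaussian space [7]. Hence

$$\chi(a)=e^{-a^2/\sigma}\sum_{l<Q}\frac{(a^2/\sigma)^l}{l!}$$

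has $\|\chi\|^2=\Sigma_Q$. It also satisfies $0\le1-\chi\le\sigma^{-Q}/Q!$ on $[0,1]$. Choose $Q\lesssim\ell(b)$ with $m\sigma^{-Q}/Q!\le1/(1+b)$. Eq. (14) with $w=\chi^{\otimes m}$ gives $\|f^+\|\le\sqrt{3b\Sigma_Q^m}+1$. Lemma 2 then yields the upper bound in Eq. (12).

For the lower bound, take the grid $W_1=\{j/(2Q):0\le j<2Q\}$. Its Gram entries are $z^{(i-j)^2}$, where $z=e^{-1/(4\sigma Q^2)}$.

We use the classical Rogers–Szegő formulas [9, Secs. 1.5–1.6]. For the inner product $\langle\zeta^i,\zeta^j\rangle=z^{(i-j)^2}$, the monic orthogonal polynomials satisfy

$$\Phi_{j+1}(\zeta)=\zeta\Phi_j(\zeta)-\beta_j\zeta^j\Phi_j(1/\zeta),\qquad\beta_j=(-1)^jz^{j+1},\qquad\|\Phi_j\|^2=\prod_{i<j}(1-\beta_i^2).$$

In particular, $\Phi_j(1)=\prod_{i<j}(1-\beta_i)$, and the coefficient vector $\mathbf c_j$ of $\Phi_j$ has absolute sum at most $2^j$. Orthogonality gives $\mathbf K_{W_1}^{-1}=\sum_{j<2Q}\mathbf c_j\mathbf c_j^\top/\|\Phi_j\|^2$. Therefore

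$$\mu_{W_1}=\sum_{j<2Q}\prod_{i<j}\frac{1-\beta_i}{1+\beta_i},\qquad\|w_{W_1}\|_1\le\sum_{j<2Q}\Big(\frac2{1-z}\Big)^j\le e^{\mathcal O(Q\ln(2Q))}. \tag{16}$$

Write $z=e^{-2\theta}$. By concavity of $\tanh$ on $[0,\infty)$, the term $j=2l$ of the first sum is

$$\prod_{i=1}^l\frac{\tanh((2i-1)\theta)}{\tanh(2i\theta)}\ge\prod_{i=1}^l\frac{2i-1}{2i}=\binom{2l}l4^{-l}.$$

Thus $\mu_{W_1}\ge\Sigma_Q$. The Gram matrix of $W=W_1^m$ is a Kronecker power, so

$$\mu_W\ge(Q/4)^{m/2},\qquad\|w_W\|_1\le e^{\mathcal O(Q\ln(2Q))}.$$

This shows that $\mu=\infty$. Take $Q=\lfloor c'\ell(b)\rfloor$ with a small constant $c'$. For all sufficiently large $b$, Eq. (15) applies with $\xi=1$ and gives $R_T\gtrsim\nu\ell(b)^{m/2}$. For bounded $b$, Eq. (4) gives the same conclusion. ∎

**Remark 1:** Take the Laplace kernel $k(a,a')=e^{-|a-a'|/\sigma}$ with two features, one of which vanishes. Then $J=1/2$, and $\mu=1+1/(2\sigma)$ by [5, Theorem 7]. Let $\rho=1$ and $T_N=T$. If $\sigma>1/6$, the choice $\eta=T^{-1/2}$ has regret $\mathcal O(\sqrt T)$. If $\sigma<1/6$, every learning rate has regret $\Omega(T)$.

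**Remark 2:** Let $\rho=1$ and $\eta=T^{-1/2}$. Proposition 1 of [1] gives $\mathcal O(\sqrt T)$ regret for one evolution when $T_N=\mathcal O(\sqrt T)$. Whenever $J^2\mu>1$, this range cannot be enlarged. For the Gaussian kernel with $T_N=T$, the regret is even superlinear, of order $T\ell(T)^{m/2}$.

**Remark 3:** The first three rows of Table 1 follow by setting $T_N=T$, so that $\nu=n$. In Case 1, $\mathcal B\gtrsim\sqrt T$, with equality of orders at $\rho=1$ and $\eta=T^{-1/2}$.

In the other two rows, $\rho=1$ forces regret $\Omega(T)$, and $\eta<1/T$ keeps it at most $2T$. With decay, we may assume $\eta\le\eta_0$ and $b\ge T^{1/4}$, since otherwise $\mathcal B\gtrsim T^{3/4}$. The regret is then of order $\eta T+T/b+\nu\Gamma$, where $\Gamma=1$ or $\Gamma=\ell(T)^{m/2}$. These three terms have product $T^2\Gamma$, so their sum is at least $T^{2/3}\Gamma^{1/3}$. That order is attained by $\eta=(\Gamma/T)^{1/3}$ and $1-\rho=\eta^2$.

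## 4. REGRET UNDER GENERAL EVOLUTION

We now leave the feature sets unrestricted, as do the guarantees of [1]. Let $R_T^*$ be the supremum of the regret over all streams with at most $N$ evolutions, each after at most $T_N$ rounds.

**Proposition 2:** For the Gaussian kernel, with absolute constants,

$$R_T^*\asymp\mathcal B+b\min\{T_N,N\nu\}. \tag{17}$$

The upper bound holds for every kernel of Section 1. The lower bound needs only $\mathcal O((1+\sigma)\ln T)$ features at a time.

*Proof (Proof of Proposition 2):*

*Upper bound.* By Lemma 2, assume $\eta n\ge1$. The rounds before the last evolution cost at most $T_N(1+b)$. Summing Eq. (7) over the last period bounds the regret by

$$T_N(1+b)+2\mathcal B+\frac{(b+1)^2}{2\eta}. \tag{18}$$

If $b<1$, this is at most $10\mathcal B$ by Eq. (4) and Lemma 2. If $b\ge1$, it is at most $2\mathcal B+4bT_N$, while Eq. (6) gives the alternative bound $2\mathcal B+\frac52Nb\nu$.

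*Lower bound.* By Lemma 1, only the second term of Eq. (17) needs proof. It is at most $26\mathcal B$ when $\nu<26$. Assume $\nu\ge26$, and put $q=\lfloor\nu/26\rfloor$ and $N'=\min\{N,\lfloor T_N/\nu\rfloor\}$.

Let $D=\lceil16(1+\sigma)\ln T\rceil$. Hoeffding's inequality and a union bound provide $z_1,\dots,z_T\in\{0,1\}^D$ at pairwise Hamming distance at least $D/4$. Thus $\mathcal K(z_i,z_j)\le T^{-3}$ for $i\ne j$.

Use a permanent block of $D$ features and a second block of $D$ features that is replaced at each evolution. Distinct periods then have Jaccard index $1/3$. For $j=1,\dots,N'$, stage $j$ has three parts:

1. Present $((z_j,z_i),+1)$ for $i=1,\dots,12q$.
2. Replace the second block.
3. Present $((z_j,0),-1)$ a total of $q$ times.

Each stage takes $13q\le\nu/2$ rounds, so all stages fit within $T_N$ rounds and $\rho^{13q}\ge1/2$.

In the first part, every stored vector has kernel value at most $T^{-3}$ with the input. Each round is therefore an update and has regret against $0$ at least $-\eta T^{-2}$.

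The evolution moves all $12q$ new support vectors to $(z_j,0)$. Every score in the third part is thus at least

$$\tfrac13\cdot12q\eta\cdot\tfrac12-\eta(q-1)-\eta T^{-2}\ge\eta q.$$

Each stage contributes at least $\eta q^2-12q\eta T^{-2}\ge\eta q^2/2$. The total is at least $N'\eta q^2/2\gtrsim b\min\{T_N,N\nu\}$, and opposing labels complete the stream. ∎

**Remark 4:** For $\rho=1$, Eq. (17) has order $\eta T+\min\{T,1/\eta\}+\eta T_N^2$. With unit norm and Lipschitz constant, the bound of [1, Eq. (S1)] is $\frac1{2\eta}+\eta T+NT_N+\eta NT_N^2$. Its dependence on $N$ can therefore be removed entirely. Its quadratic dependence on $T_N$ is necessary even for one evolution.

**Remark 5:** Let $T_N=T$ and $N\le T$. If $b\le1$ or $N\nu\ge T$, Eq. (17) is $\Omega(T)$. Otherwise it has order $\eta T+T/b+Nb^2/\eta$. Since $(\eta T)(T/b)^2(Nb^2/\eta)=NT^3$, this is $\Omega(N^{1/4}T^{3/4})$. The order is attained by $\eta=(N/T)^{1/4}$ and $1-\rho=\eta^2/2$, which completes Table 1.

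This cost comes from the adjustment rule. If the model is also rescaled to norm at most one at each evolution, Eq. (7) gives regret $\mathcal O(\sqrt{NT})$ with $\rho=1$ and $\eta=\sqrt{N/T}$.

**Remark 6:** Proposition 2 of [1] asserts $\mathcal O(\sqrt T)$ regret for the schedule $\eta_t=1-\rho_t=t^{-1/2}$. This fails even without evolution. Use the labels of Case 3 in Lemma 1. Then $|c_t|\le1$ and $y_t=c_t+\sqrt t\,(c_{t+1}-c_t)$, so summation by parts gives $\sum_ty_t\ge\sum_tc_t-2\sqrt T$. Since $|c-\frac12|+\frac c2\ge\frac14$ for every $c$, Eq. (5) is at least $T/4-\sqrt T$.

The gap in that proof is the term $(1-\rho)H^2|\mathbb T_1|/(2\eta)$. It appears in [1, Eq. (S21)] but is missing from [1, Eq. (S25)].

## 5. MISTAKES ON SEPARABLE STREAMS

The preceding bounds concern the hinge loss. We now show that the adjustment can also ruin classification accuracy on noise-free data. Call a stream *$H$-separable* if each period has a function $g$ with $\|g\|\le H$ and $y_tg(x_t)\ge1$ throughout that period. A mistake is a round with $y_tf_t(x_t)\le0$.

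**Proposition 3:** Take the Gaussian kernel, $\rho=1$ and $H\ge288$. Let $M$ be the largest number of mistakes on $H$-separable streams with $N$ evolutions, of any length and dimension. Then

$$\frac{\lfloor H/72\rfloor^{N+2}}\eta\le M\le\frac{3H^2(6H)^N}\eta. \tag{19}$$

In the lower bound, the label is a fixed function of the permanent features, and every round after the first evolution is a mistake.

*Proof (Proof of Proposition 3):*

*Upper bound.* Suppose a period has $a$ updates and is preceded by $s$ updates. Its initial and final models satisfy $\|f\|\le\eta s$ and $\|f'\|^2\le\|f\|^2+3\eta a$. Hence

$$\eta a\le\langle f'-f,g\rangle\le H\big(2\eta s+\sqrt{3\eta a}\big)\le2H\eta s+\tfrac12\eta a+\tfrac32H^2.$$

It follows that $\eta(s+a)\le5H\eta s+3H^2$. Induction over the $N+1$ periods bounds the number of updates by $3H^2(6H)^N/\eta$, and every mistake is an update.

*Lower bound.* Put $r=\lfloor H/72\rfloor\ge4$, $h=24r$ and $D=h^2\lceil\sigma\ln h\rceil$. Use the two blocks of $D$ features from Proposition 2.

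Choose $v_1,\dots,v_{h^2}\in[0,1]^D$ with disjoint supports and squared length $\sigma\ln h$. Then $\mathcal K(0,v_i)=1/h$, and $\mathcal K(v_i,v_{i'})=1/h^2$ for $i\ne i'$. Choose $u_{+1},u_{-1}\in[0,1]^D$ with $\mathcal K(u_{+1},u_{-1})=1/2$.

Let $q_0=\lfloor(1+1/\eta)/2\rfloor\ge1/(4\eta)$ and $q_j=r^jq_0$. Period $j=0,\dots,N$ makes $q_j$ passes through the examples $((u_y,v_i),y)$, $i=1,\dots,h^2$, where $y=(-1)^j$. The function

$$g=2(\mathcal K_{u_{+1}}-\mathcal K_{u_{-1}})\otimes\sum_i\mathcal K_{v_i}$$

has margin at least one on these examples, and $\|g\|^2\le8h^2\le H^2$.

In period $j$, the vectors stored during that period contribute less than $\eta(2q_j-1)$ to the margin. For $j=0$ this is at most one, so every round of that period is an update.

Now let $j\ge1$, and assume that all earlier rounds were updates. Period $l<j$ contributes $\eta hq_l/3$ to the margin if $j-l$ is even, and $-\eta hq_l/6$ if it is odd. Pair consecutive periods, starting from the latest. Since $q_{l-1}\le q_l/4$, their total is at most $-\eta hq_{j-1}/12=-2\eta q_j$.

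The margin is therefore negative throughout period $j$, which continues the induction. The last period alone has $h^2r^Nq_0\ge r^{N+2}/\eta$ mistakes. ∎

**Remark 7:** Restarting at each evolution corresponds to $s=0$ in the upper bound, and gives at most $3H^2(N+1)/\eta$ mistakes. Keeping the projected support vectors can thus be exponentially worse than discarding them.

## 6. COMPARISON WITH EARLIER WORK

We know of no earlier regret lower bound for projected, Jaccard-weighted support vectors. The closest results, and the ideas used here, are as follows.

- **OLEF-KL** [1]: This work introduced the algorithm and the parameters $N$ and $T_N$, and states upper bounds only. Remarks 2, 4 and 6 compare them with our bounds.
- **OGD** [2] and **NORMA** [3]: Eq. (7) is their telescoping argument, with decay viewed as regularization. The upper bound in Proposition 3 adapts the classical perceptron margin argument.
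- **Perceptron cycling** [4]: On a fixed finite set of examples, perceptron weights stay bounded. Lemma 3 shows the opposite behaviour for small-step hinge updates on a connected domain. Its first step is a variant of matching pursuit [10], restricted to points of small score. Choosing examples to drive a gradient learner to a target is the idea of iterative machine teaching [11].
- **Magnitude** [5], [6]: The invariant, its value for an interval, and its Hilbert-space interpretation come from these works. Our contribution is its role as a threshold for regret.
- **Gaussian spaces** [7], [8]: The absence of nonzero constants is proved in [7]. The growth of $\mathbf 1^\top\mathbf K_W^{-1}\mathbf 1$ on regular grids is studied in [8]. We derive it in Eq. (16) together with the coefficient bound that Eq. (15) requires.
- **Other feature-evolving learners** [12], [13]: These methods transfer a model through learned relations between feature spaces. Their guarantees do not cover the rule in Eq. (2).
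- **Missing features** [14]: This work proves a lower bound for all learners, exponential in the dimension, when the comparator may depend arbitrarily on the missing pattern. Proposition 1 concerns one algorithm, but needs only two features and one evolution.
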